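# Booking Ahead Can Make a Homogeneous Car-Sharing System Oscillate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the car-sharing model of Fricker and Bourdais, booking a car and a parking space before the trip acts on the mean-field equilibrium like extra traffic. We show that it acts differently on the dynamics when booking and trip times are regular. With Erlang times of $m$ phases, the equilibrium is always unique and the performance it predicts does not depend on $m$. Without booking, it is locally stable when $m$ is large and the demand is proportional to $m$. With booking, it is unstable for all demands between a constant and a constant multiple of $m$. This holds for every capacity $K\ge2$, every fleet size and almost every ratio of mean booking time to mean trip time. For short booking times, fleet sizes outside a countable set, large $m$ and demands just below the stability threshold, there is a stable periodic regime, which serves fewer users than the equilibrium. For these parameters, the stationary finite system is close to the equilibrium only with exponentially small probability.

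## I. Introduction

### A. Context

A car-sharing operator may let its users book a car, together with a parking space at the destination, some time before they leave. Fricker and Bourdais [1] modelled this *double reservation*, as well as the *simple reservation* in which the space is reserved at pick-up. They assess both through the equilibrium point of a mean-field limit. At that point, booking ahead amounts to simple reservation with more traffic and another fleet size.

The equilibrium has a product form, so it involves booking and trip times only through their means. It is thus tempting to apply it to trips that are far from exponential. We ask whether booking is then still nothing more than extra traffic. Can booking alone, with identical stations and constant demand, drive the system away from its equilibrium?

### B. Related works

For homogeneous bike sharing, Fricker and Gast [4] obtain convergence to equilibrium from a Lyapunov function. For double reservation with exponential times, Bourdais, Fricker and Mohamed [2] prove the mean-field limit. They also prove that the equilibrium is unique when the mean booking time is small. For simple reservation with exponential trips, Fayolle and Fricker [3] prove convergence when capacities are infinite, and sketch the finite case.

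It is known from other models that a unique equilibrium need not attract [5]. Rybko and Shlosman [6] obtain non-convergence from specially built service distributions. Rybko, Shlosman and Vladimirov [7] obtain oscillations in a network with several classes and priorities, and point out that a statement on the invariant measures would be stronger. Stolyar and Yudovina [8] find unstable equilibria in load balancing. Davis, Massey and Whitt [9] show that the Erlang loss model is sensitive to the service distribution when its input varies in time. Here the system creates that variation itself.

We borrow three ideas. Proposition 1 is a version, for constant holding times, of the analysis of the modified offered load by Massey and Whitt [10]. The bifurcation is computed by harmonic balance, as in [11]. The passage to invariant measures is a large-deviation comparison in the spirit of [12].

### C. Outline of the paper

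Section II describes the model of [1], [2] with Erlang times. Section III proves that the equilibrium is unique for all parameters, which removes the restriction in [2].

In heavy traffic, a station behaves like an $M/D/K/K$ loss system. Section IV defines a threshold from the frequency response of this system. Section V shows that it separates stability from instability as the demand and the number of phases get large (Theorem 2). The threshold is zero without booking. For $K\ge2$, it is positive under a Diophantine condition that almost every booking time satisfies (Theorem 3).

Section VI treats short booking times near the threshold, for fleet sizes outside a countable set. It gives a stable periodic orbit (Theorem 4) and shows that stations remain dependent in steady state (Theorem 5). Section VII concludes, and two technical proofs are in the appendices.

The intuition is as follows. When cars are scarce, each one is booked soon after its return, so it acts as a clock. Its short wait depends on the availability of spaces. While bookings accelerate, spaces are harder to find than the equilibrium formula predicts. Cars at the front of a bunch therefore wait longer, and those behind catch up.

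## II. Stochastic Model

### A. Main Notations

| Symbol | Meaning |
|---|---|
| $N$, $K$ | Number of stations and their capacity |
| $s\in(0,K)$ | Limit of the number of cars per station |
| $\lambda$ | Demand rate at a station |
| $\sigma\in[0,1)$ | Mean booking time; the mean trip time is $1-\sigma$ |
| $m$ | Number of phases of each of these times |
| $v$ | Variance $(\sigma^2+(1-\sigma)^2)/m$ of their sum |
| $H$ | $1+\sigma$ |
| $\omega_j$ | $2\pi j$ |

We write $y(f)$ for the integral of $f$ against a measure $y$, and $\hat f(z)=\int_0^\infty e^{-zt}f(t)\,dt$. The letters $C$ and $\gamma$ denote positive constants.

### B. Model description

Users arrive at each station as a Poisson process of rate $\lambda$ and choose a destination uniformly among the other stations. A user is lost unless the origin has an available car and the destination a free space. If they do, both are reserved. The car leaves after the booking time and becomes available at the destination after the trip time.

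These times are independent and Erlang with $m$ phases. The unit of time makes their means add up to 1. The case $m=1$ is the double reservation of [1], [2], and $\sigma=0$ is simple reservation.

Each parking space goes round the cycle
$$F\to R_1\to\dots\to R_{2m}\to V\to W_1\to\dots\to W_m\to F .$$
It is free ($F$), reserved for a car that is booked or travelling ($R_i$), occupied by an available car ($V$), or occupied by a booked car ($W_i$). When $\sigma=0$, the booking phases are deleted.

The same letters denote the numbers of spaces of each type in a station, with $R=\sum R_i$ and $W=\sum W_i$. These numbers form the state of the station, which lies in a finite set $\chi$. The whole system, including the pairing of booked cars with spaces, is a finite Markov chain.

### C. Dynamical System

Consider on $\chi$ the generator $L(\alpha,\beta)=\alpha L_F+\beta L_V+L_0$. Here $L_F$ advances one free space at rate $\mathbf 1_{F>0}$, $L_V$ advances one space of type $V$ at rate $\mathbf 1_{V>0}$, and $L_0$ runs the phases independently. Put $a(y)=y(V>0)$ and $b(y)=y(F>0)$. The mean-field equation is
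$$\dot y=y\,L\big(\lambda a(y),\lambda b(y)\big).\tag{1}$$
Its flow $\Phi_t$ preserves the set $\mathcal Y$ of probability measures with $y(V+R)=s$.

The distance from the empirical measure of the stations to $\mathcal Y$ tends to 0, uniformly in the state. We denote by $Y^N(t)$ the closest point of $\mathcal Y$.

**Property 1.** *For $T,\delta>0$ there is $\kappa>0$ such that, for large $N$ and every initial state,*
$$\mathbb P\Big(\sup_{t\le T}|Y^N(t)-\Phi_t(Y^N(0))|>\delta\Big)\le e^{-\kappa N}.$$
*The same holds with a piecewise constant demand.*

*Proof.* Some transitions change two stations at once, but each station jumps at the rates in (1), up to $O(1/N)$. So the drift of the empirical measure is given by (1), up to $O(1/N)$. Its jumps have size $O(1/N)$ and total rate $O(N)$. The exponential martingale inequality and Gronwall's lemma give the bound, as in [13]. ∎

## III. Steady-State Behavior

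For constant $\alpha,\beta>0$, the generator $L(\alpha,\beta)$ describes a closed cycle of two single-server queues and some infinite-server queues. Its invariant law [14] satisfies
$$\pi(F,R,V,W)\propto \alpha^{-F}\beta^{-V}\frac{\sigma^W}{R!\,W!},\qquad F+R+V+W=K.\tag{2}$$
Given $R$ and $W$, the phases are independent, with probabilities proportional to their mean durations. The throughput is $X=\alpha\,b(\pi)=\beta\,a(\pi)$, and $\pi(R)=X$, $\pi(W)=\sigma X$.

**Theorem 1.** *For all parameters, (1) has a unique equilibrium $\bar y$ in $\mathcal Y$. The law of $(F,R,V,W)$ under $\bar y$ does not depend on $m$.*

*Proof.* Brouwer's theorem gives existence. If $a(y)b(y)=0$ at an equilibrium, then $y(R)=y(W)=0$. This gives $y(V)=s$ and $y(F)=K-s$, so $a(y)b(y)>0$, a contradiction. The equilibria are therefore the laws (2) with $\pi(V+R)=s$ and
$$\frac{\pi(F>0)}{\beta}=\frac{\pi(V>0)}{\alpha}=\frac1\lambda .$$
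These conditions do not involve $m$.

The first two expressions are always equal. The first decreases strictly in $\alpha$ and the second in $\beta$. So two distinct equilibria can be labelled so that $\alpha<\alpha'$ and $\beta>\beta'$.

By Efron's theorem [15], independent log-concave variables, conditioned on their sum, increase stochastically with that sum. Hence $\mathbb E(V+R\mid F)$ is nonincreasing in $F$, and $\mathbb E(F+W\mid V)$ is nonincreasing in $V$. Neither is constant. Therefore
$$\frac{\partial\,\pi(V+R)}{\partial\log\alpha}=-\operatorname{Cov}(V+R,F)>0,\qquad \frac{\partial\,\pi(V+R)}{\partial\log\beta}=\operatorname{Cov}(F+W,V)<0 .$$
The two equilibria cannot have the same fleet size. ∎

## IV. A Loss System with Constant Holding Times

### A. Time-Varying Load

Consider $K$ servers with constant holding time $H\ge1$. Requests form a Poisson process with a positive, bounded, continuous rate $\alpha(t)$. Let $I_t$ be the indicator that a server is free.

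An interval of length $H$ without requests empties the system. So it forgets its initial state exponentially fast in total variation, uniformly for bounded rates and bounded $H$. In particular it has a unique regime on the whole time axis, for which we put $b(t)=\mathbb E I_t$. Let
$$\rho(t)=\int_{t-H}^t\alpha(u)\,du,\qquad \varphi(\rho)=\frac{\sum_{l<K}\rho^l/l!}{\sum_{l\le K}\rho^l/l!}.$$

The state at time $u$ is the set $\xi$ of admission epochs in $(u-H,u]$. Let $\pi_u$ be the law of the Poisson process on that interval, conditioned to have at most $K$ points. Let $c(u,t)$ be the covariance of $I_u$ and $I_t$ when the system starts from $\pi_u$ at time $u$.

**Proposition 1.**
$$b(t)=\varphi(\rho(t))-\int_{-\infty}^t\rho'(u)\,c(u,t)\,du.\tag{3}$$

*Proof.* Let $f(u,\xi)$ be the mean of $I_t$ starting from $\xi$ at time $u<t$. Then
$$\partial_uf(u,\xi)=-\alpha(u)\mathbf 1_{|\xi|<K}\big(f(u,\xi\cup\{u\})-f(u,\xi)\big).$$
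Differentiate in $u$ the sum
$$\sum_{l\le K}\frac1{l!}\int_{(u-H,u]^l}f(u,\{t_1,\dots,t_l\})\prod_i\alpha(t_i)\,dt_i .$$
The upper endpoints cancel the terms in $f(u,\xi\cup\{u\})$. A customer admitted at the lower endpoint leaves at once. What remains is $\alpha(u)-\alpha(u-H)=\rho'(u)$ times the same sum restricted to $l<K$.

The normalizing constant, which is the case $f=1$, obeys the same rule. Thus $\frac{d}{du}\pi_u(f(u,\cdot))=\rho'(u)c(u,t)$. Integrate from $-\infty$ to $t$. ∎

### B. Frequency Response

Now let $\alpha$ be constant. Put $b=\varphi(\alpha H)$ and $c(t)=c(0,t)$. Let $\nu$ be the stationary law conditioned on $I_0=1$, and $\nu^+$ the same law with one more admission at time 0. Define
$$k(t)=\alpha\big(\mathbb E_\nu I_t-\mathbb E_{\nu^+}I_t\big),\qquad G(z)=1-\hat k(z).$$

To first order in $p$, the rate $\alpha(1+p(t))$ gives $b(t)=b\,(1-k*p(t))$. So $G$ is the transfer function from offered to admitted traffic, both in relative terms. Linearizing (3) yields
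$$\hat k(z)=\frac\alpha b\,(1-e^{-zH})\Big(\hat c(z)-\frac{\varphi'(\alpha H)}z\Big).\tag{4}$$

**Property 2.**

(i) *$|\hat c(i\omega)|\le C/|\omega|$, uniformly for bounded $\alpha$ and $H$.*

(ii) *If $K\ge2$, then $\operatorname{Re}\hat c(i\omega)\ge 1/(C\omega^2)$ for $|\omega|\ge1$.*

(iii) *$G$ has no zero in $\operatorname{Re}z\ge0$, and tends to 1 at infinity there.*

*Proof.* (i) The mean number of jumps of $I$ in unit time is bounded over initial states. By forgetting, the variation of $c$ on $[l,l+1]$ is at most $Ce^{-\gamma l}$. Integrate by parts.

(ii) Cut time into blocks of length $3H$. Call a block *good* if it has exactly $K$ requests $t_1<\dots<t_K$, all in its middle third. In a good block, the system is empty after the first third and again at the end. In between, it admits all requests and is full exactly on $[t_K,t_1+H)$.

Condition on the list of good blocks and on the requests outside them. The good blocks then contribute independently, and they have positive frequency. Hence
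$$2\operatorname{Re}\hat c(i\omega)=\lim_{T\to\infty}\frac1T\operatorname{Var}\int_0^Te^{-i\omega t}I_t\,dt\ \ge\ \frac{\operatorname{Var}\big(e^{-i\omega t_K}-e^{-i\omega(t_1+H)}\big)}{C\omega^2}.$$
For $K\ge2$, the pair $(t_1,t_K)$ has a density. So the last variance is continuous, is positive for $\omega\ne0$, and tends to 2 at infinity.

(iii) The limit follows from the Riemann–Lebesgue lemma. Next, $G(0)$ is the derivative of $\log(\rho\varphi(\rho))$ with respect to $\log\rho$ at $\rho=\alpha H$. It is positive, since $\rho\varphi(\rho)$ is the mean of a truncated Poisson law.

Let $\omega\neq0$. Admissions have intensity $\alpha b$. Given an admission at 0, their intensity at $t>0$ is $\alpha b+(\alpha/b)c(t)-k(t)$. Their spectral density is therefore
$$\alpha b\Big(1+\frac{2\alpha}{b}\operatorname{Re}\hat c(i\omega)-2\operatorname{Re}\hat k(i\omega)\Big).$$
By the block argument, it is at least $C^{-1}\operatorname{Var}\sum_le^{-i\omega t_l}>0$. If $\hat k(i\omega)=1$, then (4) gives
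$$\frac\alpha b\operatorname{Re}\hat c(i\omega)=\operatorname{Re}\frac1{1-e^{-i\omega H}}=\frac12,$$
and the spectral density vanishes. So $G$ has no zero on the imaginary axis, for any $\alpha$.

Finally, by coupling and forgetting, $k$ depends continuously on $\alpha$ in $L^1$ and tends to 0 with $\alpha$. The argument principle shows that $G$ has no zero in the half-plane. ∎

### C. The Threshold

**Definition 1.** For $j\neq0$, let
$$d_j=\frac1{\omega_j}\operatorname{Im}\frac1{G(i\omega_j)}=\frac{\operatorname{Im}\hat k(i\omega_j)}{\omega_j|G(i\omega_j)|^2},\qquad D=\sup_{j\ge1}d_j .$$

Note that $d_{-j}=d_j$ and $d_j\to0$, so $0\le D<\infty$. Below, $\{\cdot\}$ is the fractional part.

**Proposition 2.** *If $H=1$ or $K=1$, then $D=0$. If $K\ge2$, $H$ is irrational and $\inf_{j\ge1}j\{jH\}=0$, then $D>0$.*

*Proof.* If $H=1$, then (4) gives $\hat k(i\omega_j)=0$. If $K=1$, then $1-b(t)$ is the traffic admitted during $(t-H,t]$. Hence $1/G(z)=1+\alpha(1-e^{-zH})/z$, and $d_j\le0$.

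For $K\ge2$, put $\vartheta=2\pi\{jH\}$. When $\vartheta<\pi$, (4) and Property 2 give
$$\frac b\alpha\operatorname{Im}\hat k(i\omega_j)=\sin\vartheta\,\operatorname{Re}\hat c(i\omega_j)+(1-\cos\vartheta)\Big(\operatorname{Im}\hat c(i\omega_j)+\frac{\varphi'(\alpha H)}{\omega_j}\Big)\ge\frac{\sin\vartheta}{C\omega_j^2}-\frac{C\vartheta^2}{\omega_j}.$$
This is positive when $\vartheta\omega_j$ is positive and small enough. ∎

## V. Stability in Heavy Traffic

### A. Reduction to the Loss System

Fix $K,s,\sigma$ with $sH<K$, so that cars are the scarce resource. Let $\alpha$ be the unique solution of $\alpha\varphi(\alpha H)=s$. From now on, $b$, $G$ and $D$ refer to this $\alpha$. We consider sequences with
$$\lambda\to\infty,\qquad m\to\infty,\qquad \lambda bv/2\to d\in[0,\infty).\tag{5}$$

We use only the following facts on the phases. The means $\tau_i$ of the $R$-phases satisfy $\sum\tau_i=1$ and $\sum\tau_i^2=v$. Those of the $W$-phases add up to $H-1$. All of them are $O(1/m)$.

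Write $a_\lambda,b_\lambda,\alpha_\lambda,\beta_\lambda,X_\lambda$ for the values at $\bar y$. Put $L=L(\alpha_\lambda,\beta_\lambda)$ and $w=1/\beta_\lambda=a_\lambda/X_\lambda$. The vectors $\eta_F=\alpha_\lambda\bar yL_F$ and $\eta_V=\beta_\lambda\bar yL_V$ have zero mass. For $p,q\in\mathbb C$, let
$$\eta=(p\,\eta_F+q\,\eta_V)(z-L)^{-1},\tag{6}$$
and define functions $B_1,B_2,Q_1,Q_2$ of $z$ by
$$b(\eta)/b_\lambda=-B_1p-B_2q,\qquad \eta\big((V-1)^+\big)/a_\lambda=Q_1p+Q_2q .$$

Section VI also needs the nonlinear response. An *expansion* is an expression $\varepsilon f_1+\varepsilon^2f_2+\varepsilon^3f_3$, where the $f_l$ are real trigonometric polynomials with a common period. We compute modulo $\varepsilon^4$. Expansions converge if their degrees are bounded and their periods and coefficients converge.

Given expansions $p$ and $q$, let $y(t)$ be the periodic regime of a station with rates $\alpha_\lambda(1+p)$ and $\beta_\lambda(1+q)$. Denote by $\mathcal B_\lambda[p,q]$ and $\mathcal Q_\lambda[p,q]$ the Taylor expansions in $\varepsilon$ of
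$$b(y(t))/b_\lambda-1\qquad\text{and}\qquad (y(t)-\bar y)\big((V-1)^+\big)/a_\lambda .$$
Let $\mathcal B[p]$ be that of $b(t)/b-1$ in the loss system with rate $\alpha(1+p)$. All their terms are multilinear in the inputs and commute with time shifts. So they are again expansions, in which frequencies add.

**Property 3.** *Under (5), the following hold.*

(i) *$\alpha_\lambda\to\alpha$, $b_\lambda\to b$ and $X_\lambda\to s$. Hence $w\to0$ and $v/w\to2d$.*

(ii) *For some $\gamma>0$, the restriction of $L$ to zero-mass vectors has no eigenvalue in $\operatorname{Re}z\ge-\gamma$. Uniformly in this half-plane, $B_1\to\hat k$ and $B_2,Q_1,Q_2\to0$.*

(iii) *If expansions $p_\lambda,q_\lambda$ converge to $p,q$, then $\mathcal B_\lambda[p_\lambda,q_\lambda]\to\mathcal B[p]$ and $\mathcal Q_\lambda[p_\lambda,q_\lambda]\to0$.*

*Proof.* See Appendix A. ∎

### B. Eigenvalues

Let $J$ be the Jacobian of (1) at $\bar y$, restricted to the tangent space of $\mathcal Y$. Put
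$$g(z)=\prod_i(1+\tau_iz)^{-1},\qquad h(z)=\frac{1-g(z)}z,$$
$$G_\lambda=1-B_1+B_2,\qquad U_\lambda=(1+Q_1)(1+B_2)-B_1Q_2,\qquad \Delta=hG_\lambda+wU_\lambda .$$
By Property 3, $G_\lambda\to G$ and $U_\lambda\to1$ uniformly.

**Property 4.** *The eigenvalues of $J$ in $\operatorname{Re}z>-\gamma$ are the zeros of $\Delta$, with the same multiplicities.*

*Proof.* On zero-mass vectors, the Jacobian is the rank-two perturbation
$$\eta\mapsto\eta L+\frac{a(\eta)}{a_\lambda}\eta_F+\frac{b(\eta)}{b_\lambda}\eta_V .$$
With $\eta$ as in (6), define three linear forms in $(p,q)$:
$$e_1=p-\frac{a(\eta)}{a_\lambda},\qquad e_2=q-\frac{b(\eta)}{b_\lambda},\qquad e_0=w(p+Q_1p+Q_2q)+h\,(p+q).$$
The characteristic polynomial of the perturbed operator is $\det(z-L)\det(e_1,e_2)$. Since $y(V+R)$ is conserved, it also equals $z\det(z-J)$.

The perturbation $\eta e^{zt}$ changes the flow into $R$ by $X_\lambda(p+q-e_2)e^{zt}$, and the flow out of $V$ by $X_\lambda(p+q-e_1)e^{zt}$. Hence
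$$z\,\eta(V+R)=X_\lambda(e_1-e_2),\qquad \eta(R)=X_\lambda h\,(p+q-e_2).$$
Since $V=\mathbf 1_{V>0}+(V-1)^+$, we also have $\eta(V)=X_\lambda w\,(p-e_1+Q_1p+Q_2q)$. Together these give
$$z\,e_0=(1+wz)\,e_1-g\,e_2.\tag{7}$$
Therefore $\Delta=\det(e_0,e_2)=(1+wz)\det(z-J)/\det(z-L)$. ∎

**Proposition 3.** *Under (5), for each $j\ne0$, $J$ has a simple eigenvalue $z_j=i\omega_j+w\zeta_j+o(w)$, where*
$$\zeta_j=-\frac{i\omega_j}{G(i\omega_j)}-d\omega_j^2,\qquad \operatorname{Re}\zeta_j=\omega_j^2(d_j-d).$$
*If $d>0$, every sequence of eigenvalues with nonnegative real parts has a subsequence equal to $z_j$, for a fixed $j$.*

*Proof.* Locally uniformly, $g(z)=\exp(-z+vz^2/2+o(v))$. So, locally uniformly in $\zeta$,
$$\frac{h(i\omega_j+w\zeta)}{w}\to\frac{\zeta+d\omega_j^2}{i\omega_j}.\tag{8}$$
Thus $\Delta(i\omega_j+w\zeta)/w$ tends to an affine function with root $\zeta_j$. Hurwitz's theorem gives $z_j$, and shows that no other zero lies within $O(w)$ of $i\omega_j$.

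Now take a sequence of zeros $z$ with $\operatorname{Re}z\ge0$. They satisfy
$$g(z)=1+wz\,U_\lambda(z)/G_\lambda(z).\tag{9}$$
A finite limit point is a zero of $(1-e^{-z})G(z)/z$. By Property 2, it is some $i\omega_j$ with $j\neq0$. Then (9) gives $z-i\omega_j=O(w)$, so $z=z_j$.

If $|z|\to\infty$, then (9) gives $|g(z)|\ge|1+wz|-o(w|z|)$. Since $|g|\le1\le|1+wz|$, the quantity $w|z|$ is bounded and $|g(z)|^{-2}\le1+o(w|z|)$. On the other hand,
$$|g(z)|^{-2}\ge\prod_i(1+\tau_i^2|z|^2)\ge1+v|z|^2 .$$
This is impossible when $v/w\to2d>0$. ∎

### C. The Effect of Booking

We call $\bar y$ *unstable* if $J$ has an eigenvalue with positive real part.

**Theorem 2.** *Let $s(1+\sigma)<K$. Along (5), the equilibrium is eventually unstable if $d<D$, and eventually locally exponentially stable if $d>D$. In particular, if $\sigma=0$ or $K=1$, it is eventually stable whenever $\lambda/m$ has a positive finite limit.*

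*Proof.* Combine Propositions 2 and 3. ∎

Let $\mathcal S$ be the set of irrational $\sigma\in(0,1)$ such that $\inf_{j\ge1}j\{j\sigma\}=\inf_{j\ge1}j\{j/\sigma\}=0$.

**Theorem 3.** *The set $\mathcal S$ has full Lebesgue measure. Let $K\ge2$, $s\in(0,K)$ and $\sigma\in\mathcal S$, with $s(1+\sigma)\ne K$. There are $\lambda_1,\delta>0$ such that $\bar y$ is unstable for all $\lambda$ and $m$ with $\lambda_1\le\lambda\le\delta m$.*

*Proof.* The convergents $p_l/q_l$ of $\sigma=[0;a_1,a_2,\dots]$ lie alternately below and above $\sigma$. They satisfy $q_l|q_l\sigma-p_l|<1/a_{l+1}$. The Gauss map is mixing [16], so for almost every $\sigma$ both $(a_{2l})$ and $(a_{2l+1})$ are unbounded. The convergents from below then give the first condition, with $j=q_l$. Those from above give the second, with $j=p_l$.

Suppose $s(1+\sigma)<K$. Then $D>0$ by Proposition 2. Choose $\delta$ so that $\lambda\le\delta m$ implies $\lambda bv\le D$. If no $\lambda_1$ existed, there would be a sequence satisfying (5) with $d\le D/2$ along which $\bar y$ is not unstable. This contradicts Theorem 2.

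Suppose $s(1+\sigma)>K$. Exchange $F$ with $V$ and $R$ with $W$, and take $\sigma$ as the unit of time. Equation (1) keeps its form, with $s'=K-s$ and $H'=1+1/\sigma$. Now $s'H'<K$, and the phases have the properties listed in Section V-A, with $v=1/m$. The same argument applies. ∎

## VI. Oscillations

### A. Short Booking Times

For an expansion $x$, let $\mathcal A[x]$ be the expansion $p$ that solves
$$(1+p)(1+\mathcal B[p])=1+x .$$
It gives the offered traffic that the loss system needs in order to admit traffic $s(1+x)$. It is determined order by order, because $G$ has no imaginary zero. Its linear part has transfer function $1/G$.

**Property 5.** *Let $K\ge2$. There is a countable set $\mathcal E_K$ such that the following hold for $s\in(0,K)\setminus\mathcal E_K$ and all small enough $\sigma>0$.*

(i) *$D$ is positive and is attained at a single index $n\ge1$.*

(ii) *Put $\omega=\omega_n$ and $1/G(i\omega)=r+i\omega D$. There is a unique $x_2\in\mathbb C$ such that $x=2\operatorname{Re}(\varepsilon e^{i\omega t}+\varepsilon^2x_2e^{2i\omega t})$ satisfies*
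$$\mathcal A[x]-rx-Dx'=p_0\varepsilon^2+2\varepsilon^3\operatorname{Re}\big(\Gamma e^{i\omega t}+\Gamma'e^{3i\omega t}\big)\tag{10}$$
*for some constants $p_0,\Gamma,\Gamma'$. Moreover, $p_0>0$ and $\operatorname{Im}\Gamma<0$.*

*Proof.* See Appendix B. ∎

### B. A Stable Periodic Regime

We use Hopf's theorem in the following form [17, Chapters 3 and 5]. Suppose that at $\lambda_0$ a simple pair of eigenvalues $z,\bar z$ is purely imaginary and all other eigenvalues have negative real parts. Near $\lambda_0$, the flow on the center manifold can be written
$$\dot Z=z(\lambda)Z+\Lambda(\lambda)Z|Z|^2+O(|Z|^4).\tag{11}$$
Assume $\operatorname{Re}\Lambda(\lambda_0)<0$. For each $\lambda$ close to $\lambda_0$ with $\operatorname{Re}z(\lambda)>0$, there is then an asymptotically stable periodic orbit, on which $|Z|^2\sim-\operatorname{Re}z/\operatorname{Re}\Lambda$. It attracts every point near the equilibrium that is not on the local stable manifold.

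**Theorem 4.** *Let $K\ge2$ and $s\in(0,K)\setminus\mathcal E_K$. For every small enough $\sigma>0$ and every $m\ge m_0(K,s,\sigma)$, there is a nonempty open interval of demands $\lambda$ for which (1) has a nonconstant, asymptotically stable periodic orbit in $\mathcal Y$. The mean number of trips per station and per unit of time on this orbit is strictly less than $X_\lambda$.*

*Proof.* **The crossing.** Choose $\delta\in(0,D)$ with $d_j<D-\delta$ for all $j\neq\pm n$. Consider the interval of demands $|\lambda bv/2-D|\le\delta$, and apply Proposition 3 along subsequences.

For large $m$, throughout this interval, all eigenvalues except the simple pair $z_n,\bar z_n$ have negative real parts. Moreover, $\operatorname{Re}z_n$ is positive at the left end and negative at the right end. Let $\lambda_0$ be its first zero.

We now work at $\lambda=\lambda_0$ and let $m\to\infty$. Then (5) holds with $d=D$, and $z_n=i\Omega$ with $\Omega=\omega-w\omega r+o(w)$. By (8),
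$$h(ij\Omega)/w\to-r-ij\omega D\quad(j\ne0),\qquad h(0)=1.\tag{12}$$

**Harmonic balance.** Substitute $Z=\varepsilon e^{i\Omega t}(1+\Lambda\varepsilon^2t)$ in the parametrization of the center manifold. This gives a solution $y(t)$ of (1) modulo $\varepsilon^4$. Define
$$1+p=a(y)/a_\lambda,\qquad 1+q=b(y)/b_\lambda,\qquad 1+x=(1+p)(1+q).$$
The rate of successful bookings is $X_\lambda(1+x)$.

The coefficients of $y$ solve, order by order, the forward equation with rates $\alpha_\lambda(1+p)$ and $\beta_\lambda(1+q)$. By Property 3(ii), each of these linear equations has only one zero-mass solution of polynomial growth on $\mathbb R$. Hence $q=\mathcal B_\lambda[p,q]$. The constraint $y(V+R)=s$ becomes
$$p+\mathcal Q_\lambda[p,q]+w^{-1}h(\partial_t)x=0,$$
where $h(\partial_t)$ is the linear filter with transfer function $h$.

The nonperiodic term $\varepsilon^3te^{i\Omega t}$ enters these equations only linearly. A filter with transfer function $f$ maps $te^{zt}$ to $(tf(z)+f'(z))e^{zt}$.

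Since $G_\lambda$ has no imaginary zero, the equations $q=\mathcal B_\lambda[p,q]$ and $(1+p)(1+q)=1+x$ determine $p$ and $q$ from $x$. Write $\mathcal A_\lambda[x]=p+\mathcal Q_\lambda[p,q]$. Then
$$\mathcal A_\lambda[x]+w^{-1}h(\partial_t)x=0.\tag{13}$$
The linear part of (13) has transfer function $\Delta/(wG_\lambda)$. By Property 3 and induction on the order, $\mathcal A_\lambda\to\mathcal A$ on convergent expansions.

The first-order term of $x$ is not zero. Otherwise those of $p$ and $q$ would vanish, and $i\Omega$ would be an eigenvalue of $L$. So we can scale $Z$ to get
$$x=2\operatorname{Re}(Z+x_{2,\lambda}Z^2)+x_{0,\lambda}|Z|^2+O(|Z|^3).$$

Compare (13) with (10), using (12). At the second harmonic, the limiting transfer function has imaginary part $2\omega(d_{2n}-D)\ne0$. The terms of order $\varepsilon^2$ thus give
$$x_{2,\lambda}\to x_2,\qquad x_{0,\lambda}/w\to-p_0<0 .$$
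Since $\Delta(i\Omega)=0$, the coefficient of $\varepsilon^3e^{i\Omega t}$ gives
$$\Lambda\,\frac{\Delta'(i\Omega)}{wG_\lambda(i\Omega)}+\Gamma+o(1)=0 .$$
As $\Delta\to(1-e^{-z})G(z)/z$ locally uniformly, we have $\Delta'(i\Omega)\to G(i\omega)/(i\omega)$. Therefore
$$\operatorname{Re}\Lambda/w\to\omega\operatorname{Im}\Gamma<0 .$$
For large $m$, Hopf's theorem gives the orbit for all $\lambda$ slightly below $\lambda_0$.

**The number of trips.** Average the equations for $Z$ and $Z^2$ given by (11) over the orbit. The means of $Z$ and $Z^2$ are $O(\max|Z|^3)$. So for $\lambda$ close to $\lambda_0$, the mean of $x$ has the sign of $x_{0,\lambda_0}$, which is negative. ∎

### C. The Finite System in Steady State

**Theorem 5.** *For the parameters of Theorem 4, with $m_0$ large enough, there are a neighborhood $\mathcal U$ of $\bar y$ and $\kappa'>0$ such that, for large $N$, every invariant law $\Pi^N$ of the system satisfies*
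$$\Pi^N(Y^N\in\mathcal U)\le e^{-\kappa'N}.$$
*Under $\Pi^N$, two stations drawn at random are not asymptotically independent along any subsequence.*

*Proof.* **A small surge of demand leads to the orbit.** The derivative of the vector field at $\bar y$ with respect to $\log\lambda$ is $\eta_F+\eta_V$. We claim that it has a nonzero component on the eigenvalue $z=z_n$.

Otherwise $\eta_F+\eta_V=\eta(z-J)$ for some $\eta$. This $\eta$ has the form (6) with $e_1=e_2=1$, so (7) gives $e_0=w+h$. Since $\Delta(z)=0$, the forms $e_0$ and $e_2$ are proportional. Comparing their coefficients of $q$ gives
$$h+wQ_2=(w+h)(1+B_2).$$
But $h(z)=O(w)$ and $B_2,Q_2\to0$, so this fails for large $m$. The claim follows.

Start from $\bar y$ and raise the demand to $\lambda(1+\varepsilon)$ during $[0,1]$. At time 1, the unstable component is a nonzero multiple of $\varepsilon(e^z-1)/z$, up to $O(\varepsilon^2)$. Here $e^z\neq1$ because $\operatorname{Re}z>0$. So for every small $\varepsilon>0$, the solution is off the local stable manifold and converges to the orbit.

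**Comparison of the two flows.** Let $\mathcal N$ be a compact neighborhood of the orbit inside its basin. Choose $T\ge1$ such that $\Phi_T$ maps $\mathcal N$ into its interior. By Property 1, from any state with $Y^N(0)\in\mathcal N$, the event $Y^N(T)\notin\mathcal N$ has probability at most $e^{-\kappa N}$.

Fix a small $\varepsilon$ with $\lambda\varepsilon^2\le\kappa/2$. There are an integer $l$ and a compact neighborhood $\mathcal U$ of $\bar y$, disjoint from $\mathcal N$, such that the surge takes $\mathcal U$ into the interior of $\mathcal N$ at time $lT$. With the surge, the finite system started in $\mathcal U$ is thus in $\mathcal N$ at that time with probability at least $1/2$.

The likelihood ratio of the surge has second moment $e^{\lambda\varepsilon^2N}$. By Cauchy–Schwarz, the same event has probability at least $e^{-\kappa N/2}/4$ without the surge. By stationarity,
$$\mathbb P\big(Y^N(0)\notin\mathcal N,\ Y^N(lT)\in\mathcal N\big)=\mathbb P\big(Y^N(0)\in\mathcal N,\ Y^N(lT)\notin\mathcal N\big)\le le^{-\kappa N}.$$
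Hence $\Pi^N(Y^N\in\mathcal U)\le4le^{-\kappa N/2}$.

Finally, by Property 1, every limit point of the stationary law of $Y^N$ is invariant under $\Phi$. Asymptotic independence would make one of them a Dirac mass. By Theorem 1 it would sit at $\bar y$, which the bound excludes. ∎

## VII. Conclusion and Future Work

Booking ahead is equivalent to extra traffic at the equilibrium point, but the equivalence does not extend to stability. With regular enough times, an arbitrarily short booking delay can make a fleet oscillate in a regime where simple reservation is locally stable. The product-form equilibrium then fails to describe the large stationary system, although it is unique and insensitive.

The instability results are asymptotic. They need many phases and heavy traffic, and they say nothing about exponential times. We have not shown that the periodic orbit is the only attractor, so the stationary throughput remains unknown. The attractors far from the threshold and the balanced case $s(1+\sigma)=K$ are also open.

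## VIII. Appendices

### A. Proof of Property 3

(i) We have $\bar y(V)+X_\lambda=s$ and $\bar y(F)+(H-1)X_\lambda=K-s$. Thus $Kb_\lambda\ge\bar y(F)\ge K-sH>0$, and $a_\lambda=X_\lambda/(\lambda b_\lambda)\to0$. Since $\bar y(V)\le Ka_\lambda$, it follows that $X_\lambda\to s$. So $\alpha_\lambda=X_\lambda/b_\lambda$ stays in a compact subset of $(0,\infty)$. By (2), each of its limit points solves $\alpha\varphi(\alpha H)=s$.

For the rest, consider a station with rates $\alpha_\lambda(1+p(t))$ and $\beta_\lambda(1+q(t))$, where $p,q$ are real and bounded by $1/2$. Three facts hold for large $\lambda$ and $m$.

*(a) Forgetting.* From any state, with probability bounded below, no space is requested during a time $H+1$ and all spaces are free at the end. So the transition kernel contracts zero-mass measures by a factor $Ce^{-2\gamma t}$, uniformly in $\lambda$ and $m$.

*(b) Moments.* On an interval of fixed length, let $\Theta$ be the number of jumps out of $F$ or $V$, plus $\beta_\lambda\int\mathbf 1_{V>0}\,dt$. The number of cars involved is at most $K$ plus a Poisson variable of bounded mean. Each adds to the integral term at most an independent exponential variable of mean 2. So an exponential moment of $\Theta$ is bounded, uniformly in $\lambda$, $m$ and the initial state.

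*(c) Coupling.* Suppose that $p$ converges locally uniformly. On a bounded interval, with probability tending to 1, the station and the loss system can be given the same requests. A space that is taken holds an available car after a time $1+o(1)$, for a duration $o(1)$. It is free again after a time $H+o(1)$.

Suppose also that the remaining times of the spaces initially taken converge in law to almost surely distinct limits. Then, with probability tending to 1, both systems admit the same requests and the station never has two available cars. With (b), this gives $\beta_\lambda\mathbb E\int(V-1)^+dt\to0$.

(ii) The claim on $L$ follows from (a). Let $\nu_\lambda$ be the invariant law of a station with $K-1$ spaces and rates $\alpha_\lambda,\beta_\lambda$. Write $\nu_\lambda^{S}$ for this law with one more space of type $S$. The product form gives
$$\eta_F=X_\lambda(\nu_\lambda^{R_1}-\nu_\lambda^{F}),\qquad \eta_V=X_\lambda(\nu_\lambda^{W_1}-\nu_\lambda^{V}),$$
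where $W_1$ means $F$ if $\sigma=0$.

Under $\nu_\lambda$, the number of spaces taken tends to a truncated Poisson variable. Their remaining times tend to independent uniform variables on $(0,H)$. So (c) applies to all four laws. The laws $\nu_\lambda^{R_1}$ and $\nu_\lambda^{F}$ tend to $\nu^+$ and $\nu$, while $\nu_\lambda^{W_1}$ and $\nu_\lambda^{V}$ have a common limit.

The functions $B_1,B_2,Q_1,Q_2$ are the Laplace transforms of the corresponding differences of expectations. Recall that $1/a_\lambda=\beta_\lambda/X_\lambda$. By (c), these differences converge in $L^1$ on bounded intervals to $k,0,0,0$. By (a), (b) and the Markov property, their $L^1$ norms on $[l,l+1]$ are at most $Ce^{-2\gamma l}$. This proves (ii).

(iii) For small real $\varepsilon$, start both systems empty in the distant past. By (a)–(c), the Fourier coefficients of $b(y(t))$ converge to those of $b(t)$, and those of $y(t)((V-1)^+)/a_\lambda$ converge to 0. By Vitali's theorem, it suffices to show that they are holomorphic and uniformly bounded in a fixed complex disc $|\varepsilon|<\varepsilon_0$.

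Take a fixed number of periods over which the unperturbed kernel contracts zero-mass measures by $1/4$. The perturbed kernel is obtained by weighting paths with
$$\mathcal L=\prod_l(1+p(t_l))\prod_l(1+q(t'_l))\,\exp\Big(-\int\big(\alpha_\lambda p\,\mathbf 1_{F>0}+\beta_\lambda q\,\mathbf 1_{V>0}\big)dt\Big),$$
where $t_l$ and $t'_l$ are the jumps out of $F$ and $V$. By (b), $\mathcal L$ is holomorphic in $\varepsilon$ and $\|\mathcal L-1\|_{L^2}\le C|\varepsilon|$ in a fixed disc.

In a smaller disc, the perturbed kernel therefore preserves mass and contracts zero-mass complex measures by $1/2$. Its fixed point of mass 1 is holomorphic and bounded in total variation. Cauchy–Schwarz and (b) then bound the Fourier coefficients. ∎

The same weighting applies to the loss system with rate $\alpha(1+p)$. It shows that $c(u,t)$ is holomorphic in $\varepsilon$ and bounded by $Ce^{-\gamma(t-u)}$ in a fixed disc, locally uniformly in $\alpha$ and $H$.

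### B. Proof of Property 5

**The exceptional set.** At $\sigma=0$, the map $\alpha\mapsto s=\alpha\varphi(\alpha)$ is a bijection from $(0,\infty)$ onto $(0,K)$. For this system, define
$$\ell_j=\frac\alpha b\big(i\omega_j\hat c(i\omega_j)-\varphi'(\alpha)\big)\quad(j\in\mathbb Z),\qquad \bar d_j=\frac{\operatorname{Im}\ell_j}{\omega_j}=\frac\alpha b\operatorname{Re}\hat c(i\omega_j)\quad(j\ge1).$$
By Property 2, $\bar d_j>0$, $\bar d_j\to0$ and $\ell_0=1-G(0)\in(0,1)$. By the end of Appendix A, these quantities are analytic in $\alpha$.

Let $\alpha\to0$. The system is full with probability asymptotic to $\alpha^K/K!$. Given this, it is full at time $t$ with probability tending to $(1-t)_+^K$. By forgetting and dominated convergence, $c(t)/\alpha^K\to(1-t)_+^K/K!$ in $L^1$. Hence $\operatorname{Re}\ell_j\sim\alpha^K/(K-1)!$ and
$$\frac{\bar d_j}{\alpha^{K+1}}\to\int_0^1\frac{(1-t)^K}{K!}\cos\omega_jt\,dt=P_K(\omega_j^{-2}).$$

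Integration by parts gives $P_0=P_1=0$ and $P_K(u)=u\,(1/(K-1)!-P_{K-2}(u))$. For $j\ne j'$, the polynomial $P_K(u/j^2)-P_K(u/j'^2)$ has rational coefficients and a nonzero linear term. It cannot vanish at the transcendental number $1/(4\pi^2)$.

So none of the analytic functions $\operatorname{Re}\ell_j$ and $\bar d_j-\bar d_{j'}$ is identically zero. Let $\mathcal E_K$ be the countable set of values of $s$ at which one of them vanishes. For $s\notin\mathcal E_K$, the sequence $(\bar d_j)$ has a unique maximizer $n$.

**Proof of (i).** Let $\sigma\to0$. By (4), coupling and dominated convergence,
$$1/G(i\omega_j)=1+\sigma\ell_j+o(\sigma)\qquad(j\neq0).$$
Thus $d_j/\sigma\to\bar d_j$. By (4) and Property 2(i), $|\hat k(i\omega_j)|\le C\sigma$ uniformly in $j\ge1$, so $|d_j|\le C\sigma/j$. This proves (i).

Write $\ell_n=\bar r+i\omega\bar d_n$, where $\bar r\neq0$. Then $r=1+\sigma\bar r+o(\sigma)$ and $D=\sigma\bar d_n+o(\sigma)$.

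**Expansion in $\sigma$.** Let $p$ be a 1-periodic expansion that converges as $\sigma\to0$. Put $\alpha(t)=\alpha(1+p(t))$, with mean $\bar\alpha$. Then $\rho(t)=\bar\alpha+\int_{t-\sigma}^t\alpha(u)\,du$, so (3) gives
$$\frac{b(t)-\varphi(\bar\alpha)}\sigma\to\varphi'(\bar\alpha)\alpha(t)-\int_{-\infty}^t\alpha'(u)c(u,t)\,du,\tag{14}$$
with the right-hand side taken at $\sigma=0$. By the complex bound of Appendix A and Vitali's theorem, this holds for each Taylor coefficient in $\varepsilon$. All estimates below are meant in that sense.

At $\sigma=0$, the clock $\theta(t)=\int_0^t\alpha(u)\,du/\bar\alpha$ satisfies $\theta(t+1)=\theta(t)+1$. In this clock, the system has constant rate $\bar\alpha$ and holding time 1. So $c(u,t)$ is its stationary covariance at lag $\theta(t)-\theta(u)$.

Take $x$ as in the statement, with any convergent $x_2$, and let $p=\mathcal A[x]$. By (14), $b(t)=\varphi(\bar\alpha)+O(\sigma)$. Since $x$ has mean zero, induction on the order gives $p=x+O(\sigma)$. The terms of odd order have only odd harmonics, so the mean of $p$ is $p_0\varepsilon^2$, with $p_0=O(\sigma)$.

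In the limit, $\theta'=1+x$. Write $x(t)=\tilde x(\theta(t))$. Let $\ell$ be the filter that multiplies $e^{i\omega_j\theta}$ by $\ell_j$. From (14) and $1+p=(1+x)\,b/b(t)$, we get
$$\mathcal A[x]=x+(1+x)\big(\ell_0p_0\varepsilon^2+\sigma\,(\ell\tilde x)\circ\theta\big)+o(\sigma).\tag{15}$$
Inverting $\theta$ gives
$$\tilde x=2\varepsilon\cos\omega\theta+\varepsilon^2\big(2+2\operatorname{Re}(\tilde x_2e^{2i\omega\theta})\big)+O(\varepsilon^3),\qquad \tilde x_2=x_2-1 .$$

**Proof of (ii).** Average (15) over a period, using $(1+x)\,dt=d\theta$. This gives $p_0=\ell_0p_0+2\sigma\ell_0+o(\sigma)$. Hence
$$p_0/\sigma\to2\ell_0/(1-\ell_0)>0 .$$

Equation (10) requires the second harmonic to vanish at order $\varepsilon^2$. This is an affine equation in $x_2$. By (15), once it is divided by $\sigma$, its constant term converges and its slope tends to
$$\Sigma=\ell_{2n}-\bar r-2i\omega\bar d_n,\qquad \operatorname{Im}\Sigma=2\omega(\bar d_{2n}-\bar d_n)<0 .$$
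So $x_2$ exists, is unique, and converges as $\sigma\to0$.

Since $x'=(1+x)\,\tilde x'\circ\theta$, equation (15) gives, in the clock $\theta$,
$$\frac{\mathcal A[x]-rx-Dx'-p_0\varepsilon^2}{\sigma(1+x)}=\text{const}+\ell\tilde x-\bar d_n\tilde x'+\frac{\bar r-\varepsilon^2p_0/\sigma}{1+\tilde x}+o(1).$$
The left-hand side starts at order $\varepsilon^3$. Its first harmonic at that order is $\Gamma/\sigma$ in either clock.

On the right, expand $1/(1+\tilde x)=1-\tilde x+\tilde x^2-\tilde x^3$. The linear part $\ell-\bar d_n\partial_\theta-\bar r$ annihilates the first harmonic. The coefficients of $\varepsilon^2e^{2i\omega\theta}$ and $\varepsilon^3e^{i\omega\theta}$ therefore give
$$\Sigma\,\tilde x_2+\bar r=o(1),\qquad \Gamma/\sigma=\bar r\,(2\tilde x_2+1)+p_0/\sigma+o(1).$$
Since $\bar r$ and $p_0$ are real,
$$\frac{\operatorname{Im}\Gamma}\sigma\to\frac{2\bar r^2\operatorname{Im}\Sigma}{|\Sigma|^2}<0 .\qquad∎$$
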